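# Best smooth descriptions of a feasible set for the nondegenerate fuzzy optimality condition

Claude

*Autonomous unpublished manuscript*

**MSC:** 49J52, 90C30, 90C46

**Keywords:** Fuzzy optimality condition; Approximate KKT condition; Smooth description; Normal cone

**Abstract.** Nghia (2012) proved that the nondegenerate fuzzy multiplier rule needs no qualification condition. It therefore applies to every description of a feasible set by smooth constraints, but its strength depends on the description. We ask whether, at a given feasible point, one smooth description is the strongest for all smooth cost functions at once. For every closed subset of $\mathbb R^2$ the answer is yes: one $C^\infty$ inequality suffices, and we express the resulting condition in terms of the set alone. In $\mathbb R^n$, $n\ge3$, the answer is no for some finite unions of convex polyhedral cones. For some closed cones in these dimensions, no finite family of smooth descriptions is as strong as all of them together.

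## 1. Introduction

We consider the problem
$$
\begin{cases}\text{minimize }\varphi_0(x)\text{ subject to}\\ \varphi_k(x)\le0,\quad k=1,\dots,m,\\ \varphi_k(x)=0,\quad k=m+1,\dots,m+r,\end{cases}\tag{1.1}
$$
in $\mathbb R^n$, with data of class $C^1$ around a feasible point $\bar x$. Write $D$ for the system of constraints. Let $K_D(\bar x)$ be the closed cone of all limits
$$
\lim_{\nu\to\infty}\sum_{k=1}^{m+r}\lambda_k^\nu\nabla\varphi_k(x_k^\nu),\qquad x_k^\nu\to\bar x,\quad \lambda^\nu\in\mathbb R^m_+\times\mathbb R^r.\tag{1.2}
$$
Improving the fuzzy multiplier rule of Borwein, Treiman and Zhu [1], Nghia [2] showed that the multiplier of the cost can be taken equal to one without any constraint qualification. His theorem covers nonsmooth data on Asplund spaces. For (1.1) it says that every local minimizer satisfies
$$
-\nabla\varphi_0(\bar x)\in K_D(\bar x).\tag{1.3}
$$

Since no qualification is required, $D$ may be replaced by any smooth system with the same feasible set $C$, however degenerate. By Whitney's theorem every closed set has such a description. A smaller cone $K_D(\bar x)$ detects the nonoptimality of $\bar x$ for more cost functions. This suggests a question that we have not found in the literature: *is there a smallest cone $K_D(\bar x)$ among the smooth descriptions of $C$?*

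For nonsmooth descriptions the question is trivial, since the indicator function of $C$ gives the limiting normal cone. In the smooth case, the closest earlier results are one-sided estimates. Benoist [3], Cornet and Czarnecki [4], and Czarnecki and Rifford [5] construct regularizations of sets and functions whose limiting normals or gradients are controlled by Clarke's convexified objects. In the other direction, the gradients of smooth approximations of a Lipschitz function must accumulate on its symmetric subdifferential, by work of Kruger and Mordukhovich on Warga's derivate containers (see [6]). Vichery [7] proves the same for a homological subdifferential. These estimates do not decide whether a best description exists.

We show that the answer depends on the dimension. In the plane a best description exists for every closed set, and its cone, which need not be convex, is given by an exact formula. In every higher dimension a best description may fail to exist.

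Section 2 collects the tools. Section 3 states the two main theorems and gives an example. Their proofs occupy Sections 4 and 5.

We denote by $B_r$ and $U_r$ the closed and open Euclidean balls of radius $r$ about the origin, and by $\operatorname{Lim\,sup}$ the Painlevé–Kuratowski outer limit. All cones contain the origin.

## 2. Preliminaries

For a closed set $C$ and $p\in C$, the Fréchet and limiting normal cones are
$$
\widehat N(p;C):=\{v\mid \langle v,x-p\rangle\le o(|x-p|)\text{ for }x\in C\},\qquad N(p;C):=\operatorname*{Lim\,sup}_{C\ni x\to p}\widehat N(x;C).
$$
If $v\in\widehat N(p;C)$, then some $C^1$ function with gradient $v$ at $p$ has $p$ as its unique maximizer over $C$ [8, Theorem 6.11].

A *smooth description* of $C$ at $\bar x\in C$ is a finite system $D$ of $C^1$ constraints as in (1.1) whose solution set coincides with $C$ near $\bar x$. We use the following case of [2, Theorem 3.1].

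**Theorem 2.1.** *If $\bar x$ is a local minimizer of (1.1), then (1.3) holds.*

For a $C^1$ function $g$ and any point $x$, let $K_g(x)$ be the set of limits of $\lambda^\nu\nabla g(x^\nu)$ with $\lambda^\nu\ge0$ and $x^\nu\to x$. This is (1.2) for the single constraint $g\le0$. The mapping $K_g$ has closed graph.

We write $\partial h$ for the Clarke gradient of a locally Lipschitz function $h$. If $d$ is the distance function to a closed set and $d(z)>0$, then $d$ is semiconcave near $z$ and
$$
\partial d(z)=\operatorname{co}\{(z-p)/d(z)\mid p\text{ is a point of the set nearest to }z\}.\tag{2.1}
$$

**Lemma 2.2.** *If $h$ is locally semiconcave on an open subset of $\mathbb R^n$, then $\{x\mid\xi\in\partial h(x)\}$ is at most countable for almost every $\xi$.*

*Proof.* Locally $h$ is a quadratic minus a convex function. By Minty's parametrization [8, Theorem 12.15], the graph of $\partial h$ is covered by countably many Lipschitz images of bounded subsets of $\mathbb R^n$. Apply the area formula to the second components of these Lipschitz maps. ∎

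## 3. Best descriptions

Define the *intrinsic cone*
$$
K(\bar x;C):=\bigcap_D K_D(\bar x),
$$
where $D$ ranges over the smooth descriptions of $C$ at $\bar x$. A description is *best* at $\bar x$ if its cone equals $K(\bar x;C)$. By the Lindelöf property, countably many descriptions always suffice to produce this intersection.

We also need normals that come from the infeasible region. For $p\in C$, let $\widehat P(p;C)$ be the union of $\{0\}$ and all cones $-\widehat N(p;\operatorname{cl}Z)$, where $V$ is an open neighborhood of $p$ and $Z$ is a connected component of $V\setminus C$ with $p\in\operatorname{cl}Z$. Put
$$
P(\bar x;C):=\operatorname*{Lim\,sup}_{C\ni p\to\bar x}\widehat P(p;C).
$$

**Theorem 3.1.** *Let $C\subset\mathbb R^2$ be closed and $\bar x\in C$. There is a $C^\infty$ function $g$, which may depend on $\bar x$, such that $C=\{g\le0\}$ and*
$$
K_g(\bar x)=K(\bar x;C)=N(\bar x;C)\cup P(\bar x;C).
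$$

**Theorem 3.2.** *Let $n\ge3$.*

(i) *For every $k\ge3$ there are a finite union $C\subset\mathbb R^n$ of convex polyhedral cones and vectors $v_1,\dots,v_k\notin K(0;C)$ such that, for every smooth description $D$ of $C$ at $0$, the cone $K_D(0)$ omits at most two of the $v_i$. In particular, $C$ has no best description at $0$.*

(ii) *There is a closed cone $C\subset\mathbb R^n$ such that $K(0;C)$ is not the intersection of finitely many of the cones $K_D(0)$.*

**Example 3.3.** Let $C=\{x\in\mathbb R^2_+\mid x_1x_2=0\}$. Then $N(0;C)$ is the union of $\mathbb R^2_-$ and the coordinate axes, while $P(0;C)$ is the union of $\mathbb R^2_+$ and the axes. Hence
$$
K(0;C)=\{v\mid v_1v_2\ge0\}.
$$
This cone lies strictly between the limiting normal cone and the Clarke normal cone $\mathbb R^2$. Thus C-stationarity is exactly the strongest condition that (1.3) can give for a smooth reformulation of this complementarity constraint in the same variables.

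**Remark 3.4.** The approximate KKT condition of [9] corresponds to using a common point in (1.2) and zero multipliers for inactive constraints. Both theorems hold for that condition too. Indeed, the proof of Lemma 4.1(i) uses a common point and such multipliers, and the descriptions we construct consist of one active inequality.

## 4. Proof of Theorem 3.1

The first two lemmas hold in every dimension.

**Lemma 4.1.** *Let $D$ be a smooth description of a closed set $C$ at $\bar x$.*

(i) *There is a $C^1$ function $g\ge0$ whose zero set is $C$ near $\bar x$ and which satisfies $K_g(\bar x)\subset K_D(\bar x)$.*

(ii) *$N(\bar x;C)\cup P(\bar x;C)\subset K_D(\bar x)$.*

*Proof.* For (i), take $g=\sum_{k=1}^m\max\{\varphi_k,0\}^2+\sum_{k=m+1}^{m+r}\varphi_k^2$.

Since $K_g$ has closed graph, (ii) follows if $\widehat N(p;C)\cup\widehat P(p;C)\subset K_g(p)$ for $p\in C$ near $\bar x$. For $\widehat N(p;C)$ this follows from Theorem 2.1 and the variational description of Fréchet normals.

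Let $-v\in\widehat N(p;\operatorname{cl}Z)$, with $Z$ and $V$ as in the definition of $\widehat P$. Choose a $C^1$ function $f$ with $\nabla f(p)=v$ and unique minimizer $p$ over $\operatorname{cl}Z$. Let $B\subset V$ be a small closed ball about $p$. The function $g$ vanishes on $B\cap(\operatorname{cl}Z\setminus Z)$. Hence, for $\mu>0$, the barrier function $f+\mu/g$ has a minimizer $x_\mu$ over $Z\cap B$. Comparison with points of $Z$ close to $p$ shows that $x_\mu\to p$ as $\mu\downarrow0$. For small $\mu$ we therefore have
$$
\nabla f(x_\mu)=\mu g(x_\mu)^{-2}\nabla g(x_\mu),
$$
and so $v\in K_g(p)$. ∎

**Lemma 4.2.** *Let $C\ni0$ be closed, let $Q$ be a closed cone, and let $r,\varepsilon_1,\varepsilon_2,\ldots>0$. Suppose that for every $J\in\mathbb N$ and every compact $A\subset B_r\setminus C$ there is $\psi\in C_c^\infty(\mathbb R^n\setminus C)$ with $0\le\psi\le1$, $\psi=1$ on $A$, and*
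$$
\operatorname{dist}(\nabla\psi(x),Q)\le|\nabla\psi(x)|/j\qquad(|x|\le\varepsilon_j,\ 1\le j\le J).\tag{4.1}
$$
*Then $C$ is the zero set of a $C^\infty$ function $g\ge0$ with $K_g(0)\subset Q$.*

*Proof.* Choose $\psi_i$ inductively, using $J=i$ and
$$
A=B_r\cap\Big(\{\operatorname{dist}(\cdot,C)\ge1/i\}\cup\bigcup_{l<i}\operatorname{supp}\psi_l\Big).
$$
Since $\nabla\psi_i=0$ wherever $\psi_i=1$, at most one of the gradients $\nabla\psi_i(x)$ is nonzero at each $x\in B_r$.

Let $g_0\ge0$ be a $C^\infty$ function with zero set $C\cup B_r$. Put $g=g_0+\sum_i c_i\psi_i$, with $c_i>0$ so small that all differentiated series converge uniformly. The zero set of $g$ is $C$. For fixed $j$, the functions $\psi_1,\dots,\psi_j$ vanish near $0$, so $\operatorname{dist}(\nabla g,Q)\le|\nabla g|/j$ near $0$. Hence $K_g(0)\subset Q$. ∎

**Lemma 4.3.** *Let $C\subset\mathbb R^2$ be closed, let $U$ be an open disc, and suppose that $u\notin\widehat N(p;C)$ for all $p\in C\cap U$. If a loop in $U$ misses $C_c:=\{p\in C\mid\langle u,p\rangle\ge c\}$, then its winding number about every point of $C_c$ is zero.*

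*Proof.* The points of $C_c$ with nonzero winding number form a compact subset of $U$ that is relatively open in $C_c$. If this set were nonempty, a maximizer $p$ of $\langle u,\cdot\rangle$ over it would be a local maximizer over $C$. Then $u\in\widehat N(p;C)$, a contradiction. ∎

**Proof of Theorem 3.1.** Let $\bar x=0$ and $Q=N(0;C)\cup P(0;C)$. By Lemma 4.1(ii), it suffices to find a $C^\infty$ description $g$ with $K_g(0)\subset Q$. Any one will do if $Q=\mathbb R^2$. Otherwise fix $e\notin Q$ and $r_0>0$ such that $e\notin\widehat N(p;C)$ for all $p\in C\cap U_{r_0}$. We verify the hypothesis of Lemma 4.2.

For $j\ge1$ consider the compact set
$$
F_j=\{v\mid |v|=1,\ \operatorname{dist}(v,Q)\ge1/(2j)\}.
$$
Choose radii $r_j>0$ and $\rho_j=r_j/(128j)$, with $r_1<r_0$ and $r_{j+1}<\rho_j$, so that
$$
|s-v|>1/(4j)\tag{4.2}
$$
whenever $v\in F_j$, $p\in C\cap B_{r_j}$, and $s$ is a unit vector in $\widehat N(p;C)\cup\widehat P(p;C)$. This is possible by the definition of $Q$.

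*Step 1: descending paths.* Let $v\in F_j$, $y\in U_{\rho_j}\setminus C$ and $c>\langle v,y\rangle$. We claim that a path in $(U_{r_j}\setminus C)\cap\{\langle v,\cdot\rangle<c\}$ joins $y$ to a point $b$ with $\langle v,b\rangle<-\rho_j$.

We may assume $c\le\rho_j$. Put
$$
f(x)=\langle v,x\rangle+\frac{|x-y|^2}{16jr_j},
$$
and let $Z$ be the component of $\{f<c\}\setminus C$ containing $y$.

Suppose that $|x-y|<r_j/2$ on $Z$, and let $p$ minimize $f$ over $\operatorname{cl}Z$. Then $|\nabla f(p)-v|\le1/(16j)$. In particular $\nabla f(p)\ne0$, so $p\notin Z$. Since $f(p)<c$, it follows that $p\in C$ and $\nabla f(p)\in\widehat P(p;C)$. After normalization this contradicts (4.2).

Hence some path in $Z$ starting at $y$ reaches the circle $|x-y|=r_j/2$. At its first point $b$ on this circle, $\langle v,b\rangle<c-2\rho_j\le-\rho_j$. This proves the claim.

*Step 2: a modified distance function.* Fix $J$ and a nonempty compact set $A\subset B_{r_1}\setminus C$. Put
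$$
O=U_{r_0}\setminus C,\qquad d=\operatorname{dist}(\cdot,\mathbb R^2\setminus O),\qquad\eta=1/(8J).
$$
Take $\chi_j\in C_c^\infty(U_{r_j})$ with $0\le\chi_j\le1$ and $\chi_j=1$ on $B_{\rho_j}$. Choose $\delta_0>0$ with $\delta_0\sum_{j\le J}\sup|\nabla\chi_j|<\eta$. Using finitely many closed discs and paths, enlarge $A\cup\{d\ge\delta_0\}$ to a compact set $A_0\subset O$ whose intersection with each component of $O$ is connected or empty.

We construct compact sets $A_1\subset\dots\subset A_J$ inductively. Call a component of $U_{r_j}\setminus C$ *retained* if it meets $A_{j-1}\cap\operatorname{supp}\chi_j$, and *discarded* otherwise. Only finitely many are retained. By Step 1 and the compactness of $F_j$, each retained component $Z$ that meets $U_{\rho_j}$ contains a finite set with the following property: for every $v\in F_j$, one of its points $a$ satisfies $\langle v,a\rangle<-\rho_j$. Join these finitely many points to $A_{j-1}$ by paths in $Z$. Adding all these paths to $A_{j-1}$ gives $A_j$. Its intersection with each component of $O$ is still connected or empty.

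Let $\omega_j=\delta_0\chi_j$ on the discarded components of $U_{r_j}\setminus C$, and $\omega_j=0$ elsewhere in $O$. This function is smooth on $O$ and vanishes on $A_j$. For $l>j$ it is constant on each component of $U_{r_l}\setminus C$, so by induction it vanishes on $A_l$ as well. Thus $h_0=d-\sum_{j\le J}\omega_j$ satisfies $h_0\le d$, with equality on $A_J$. A point of $B_{\rho_j}$ in a component discarded at stage $j$ lies outside $A_0$, and hence $h_0<0$ there.

Put $\mu=\min_{A_J}d>0$. By Lemma 2.2, there is an arbitrarily small $\xi$ for which $h=h_0-\langle\xi,\cdot\rangle$ has at most countably many Clarke critical points. Take it so small that $|\xi|r_0<\mu/4$ and
$$
h=d-\omega,\qquad \omega\in C^\infty(O),\qquad|\nabla\omega|<\eta.
$$
Choose $\delta\in(\mu/4,\mu/2)$ that is not a Clarke critical value of $h$. Then $\{h\ge\delta\}$ is a compact subset of $O$, and $h>\delta$ on $A_J$.

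Let $G$ be the union of the components of $\{h>\delta\}$ that meet $A_J$. It has the following properties:

- $h=\delta$ on $\operatorname{bd}G$.
- The intersection of $G$ with each component of $O$ is connected or empty.
- For $j\le J$, every point of $B_{\rho_j}\cap\operatorname{cl}G$ lies in a retained component of $U_{r_j}\setminus C$.

*Step 3: the normals of $G$.* We claim that
$$
\zeta/|\zeta|\notin F_j\qquad(j\le J,\ z\in U_{\rho_j/2}\cap\operatorname{bd}G,\ \zeta\in\partial h(z)).\tag{4.3}
$$
Suppose instead that $v=\zeta/|\zeta|\in F_j$. Put $R=d(z)\le|z|$. The points $p$ of $\mathbb R^2\setminus O$ nearest to $z$ lie in $C\cap U_{\rho_j}$, and $(z-p)/R\in\widehat N(p;C)$. Let $S$ be the compact set of these unit vectors. By (2.1), $\partial h(z)=\operatorname{co}S-\nabla\omega(z)$. This set omits $0$, so some unit vector $w$ has positive inner product with all its elements.

It follows that $v$ is a nonnegative combination of $s_1-\nabla\omega(z)$ and $s_2-\nabla\omega(z)$ for some $s_1,s_2\in S$. For $0\le\theta\le1$, the direction of $s_i-\theta\nabla\omega(z)$ is within $2\eta\le1/(4j)$ of $s_i$. By (4.2) it never equals $v$. It never equals $-w$ either, because at $\theta=1$ its distance from $-w$ exceeds $\sqrt2>4\eta$. At $\theta=1$ the two directions separate $v$ from $-w$ on the unit circle, so they also do at $\theta=0$. Equivalently,
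$$
-s_1\text{ and }-s_2\text{ separate }-v\text{ from }w.\tag{4.4}
$$

Put $p_i=z-Rs_i$ and $T=[p_1,z]\cup[z,p_2]\subset U_{\rho_j}$. Along either segment issuing from $z$, the function $d$ decreases at unit rate, so $h$ decreases. Therefore $T\cap G=\emptyset$. We now build a loop that crosses $T$ exactly once.

The point $z$ lies in a retained component $Z$ of $U_{r_j}\setminus C$. Hence there is $a\in Z\cap A_J\subset G$ with $\langle v,a\rangle<-\rho_j$. Near $z$, the function $h$ increases in all directions close to $w$. Joining points of $G$ very close to $z$ to $z+\tau w$ by segments, we see that $z+\tau w\in G$ for all small $\tau>0$. So there is a path $\gamma$ from $a$ to $z$ that lies in $G$ except for its endpoint and ends along the ray $z+\mathbb R_+w$.

Since $v\ne s_1,s_2$, we can choose $R'\in(0,R)$ such that $y=z-R'v$ satisfies $\langle v,y\rangle<\min_T\langle v,\cdot\rangle$. Step 1 gives a path in $U_{r_j}\setminus(C\cup T)$ from $y$ to a point $b$ with $\langle v,b\rangle<-\rho_j$. Let $\beta$ consist of $[z,y]$, this path, and $[b,a]$. The last segment lies in $\{\langle v,\cdot\rangle<-\rho_j\}$ and so misses $T$.

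The loop $\gamma+\beta$ meets $T$ only once, at $z$, and by (4.4) it crosses $T$ there. Its winding numbers about $p_1$ and $p_2$ therefore differ by one.

On the other hand, let $\gamma'$ be a path from $a$ to $z$ in $Z$. The loop $\gamma-\gamma'$ lies in $U_{r_0}\setminus C$. By Lemma 4.3 with $u=e$, it has winding number zero about both $p_i$. The loop $\gamma'+\beta$ lies in $U_{r_j}$ and can meet $C$ only along $[b,a]$. By Lemma 4.3 with $u=v$ and $c=-\rho_j$, it too has winding number zero about both $p_i$. Adding these two loops gives a contradiction, and (4.3) follows.

*Step 4: smoothing.* For $\sigma>0$, let $f_\sigma=\min\{(h-\delta)/\sigma,1\}$ on $G$ and $f_\sigma=0$ elsewhere. This function is Lipschitz. Let $\psi_\sigma$ be its convolution with a nonnegative mollifier supported in $B_\sigma$. For small $\sigma$, we have $\psi_\sigma\in C_c^\infty(O)$, $0\le\psi_\sigma\le1$, and $\psi_\sigma=1$ on $A$.

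A nonzero gradient $\nabla\psi_\sigma(x)$ is a positive multiple of an average of gradients of $h$ at points of $G\cap\{h\le\delta+\sigma\}$ within distance $\sigma$ of $x$. Suppose that $\sigma\to0$ and that such points $x$ converge to $z$. Then $z\in\operatorname{bd}G$, and the averages accumulate in $\partial h(z)$, which omits $0$. By (4.3) and compactness, $\psi_\sigma$ satisfies (4.1) with $\varepsilon_j=\rho_j/4$ for all small $\sigma$.

These radii do not depend on $J$ or $A$. Lemma 4.2 with $r=r_1$ completes the proof. ∎

## 5. Proof of Theorem 3.2

The first lemma produces descriptions that omit a given vector. It uses averaging along trajectories, a device familiar from converse Lyapunov theory.

**Lemma 5.1.** *Let $C\ni0$ be closed and $O=\mathbb R^n\setminus C\neq\emptyset$. Let $w$ be a bounded $C^\infty$ vector field on $O$ whose trajectories exist in $O$ for all positive times. If $\sup_O\langle v,w\rangle<0$, then $v\notin K(0;C)$.*

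*Proof.* After scaling $w$, assume $\langle v,w\rangle\le-1$. The closed cone
$$
Q=\{\xi\mid\langle\xi,z\rangle\ge0\text{ for some }z\in\operatorname{cl}w(O)\}
$$
omits $v$. Given a nonempty compact $A\subset B_1\setminus C$, choose $f\in C_c^\infty(O\cap U_2)$ that is nonnegative and positive on $A$. With $\Phi$ the flow of $w$ and $T=4|v|$, put
$$
F(x)=\int_0^Tf(\Phi_{-s}(x))\,ds,
$$
where the integrand is zero if $\Phi_{-s}(x)$ is undefined. The support of the integrand is the compact set $\{(s,\Phi_s(y))\mid0\le s\le T,\ y\in\operatorname{supp}f\}$. Thus $F\in C_c^\infty(O)$ and $F>0$ on $A$.

For $x\in B_1\cap O$,
$$
\langle\nabla F(x),w(x)\rangle=f(x)-f(\Phi_{-T}(x))=f(x)\ge0,
$$
because $\langle v,\Phi_{-T}(x)\rangle\ge3|v|$ whenever this point is defined. Hence $\nabla F\in Q$ on $B_1$. Apply Lemma 4.2 to $\psi=\theta\circ F$, where $\theta$ is smooth and nondecreasing, $\theta(0)=0$, and $\theta=1$ on $[\min_AF,\infty)$. ∎

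For a nonempty bounded open set $W\subset\mathbb R^{n-1}$, put
$$
O_W=\{(ty,t)\mid y\in W,\ t>0\}.
$$
We use $(y,t)$ as coordinates on $O_W$. To an affine function $\ell(y)=\langle a,y\rangle-b$ we associate the vector $v_\ell=(-a,b)$, so that $\langle v_\ell,(ty,t)\rangle=-t\ell(y)$.

A *pocket* for $\ell$ is a nonempty set $W'$ with $\sup_{W'}\ell<0$ that is relatively open and closed in $W\cap\{\ell>c\}$ for some $c$. Pockets obstruct the omission of several vectors at once.

**Lemma 5.2.** *Let $C$ be closed, with $O_W\cap C=\emptyset$ and $\operatorname{bd}O_W\subset C$. Suppose that pockets $W_1,\dots,W_q$ for $\ell_1,\dots,\ell_q$ cover $W$. Then, for every smooth description $D$ of $C$ at $0$, some $v_{\ell_i}$ belongs to $K_D(0)$.*

*Proof.* Take $g$ from Lemma 4.1(i). Fix $\tau>0$ so small that $g$ describes $C$ on a neighborhood of $\operatorname{cl}O_W\cap\{t\le\tau\}$. For a point $x^0\in O_W$ of height $t^0<\tau$, the set
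$$
E=\{x\in O_W\mid t\le\tau,\ g(x)\ge g(x^0)\}
$$
is compact. Let $(t_*y_*,t_*)$ be a point of least height in $E$, and choose $i$ with $y_*\in W_i$. Consider
$$
E'=\{x\in E\mid y\in W_i,\ t\ell_i(y)\ge t_*\ell_i(y_*)\}.
$$
On $E'$ we have $\ell_i(y)\ge\ell_i(y_*)$, since $t\ge t_*$ and $\ell_i(y_*)<0$. The relative closedness of the pocket therefore makes $E'$ compact. Also $t|\ell_i(y)|\le t_*|\ell_i(y_*)|$ on $E'$. Hence $t\le Mt^0$ there, with $M$ depending only on the pockets and the functions $\ell_i$.

Suppose $Mt^0<\tau$. A minimizer $x'$ of $\langle v_{\ell_i},\cdot\rangle$ over $E'$ is then a local minimizer subject to the single constraint $g(x^0)-g\le0$. Theorem 2.1 gives $v_{\ell_i}\in K_g(x')$. Now let $t^0\to0$ along a sequence on which $i$ is constant. Then $x'\to0$, so $v_{\ell_i}\in K_g(0)\subset K_D(0)$. ∎

The next construction blends vector fields over the cells of a triangulation, an idea from feedback motion planning [10].

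**Lemma 5.3.** *Let $W\subset\mathbb R^2$ be the interior of a simple polygon. Let $R_0$ be a small closed triangle cut off at a convex vertex, and let $m\in\operatorname{int}R_0$. There is a bounded $C^\infty$ field $Y$ on $W$ such that $Y(y)=m-y$ on $W\cap R_0$ and every forward trajectory stays in $W$ and converges to $m$.*

*Proof.* Triangulate the remaining polygon by diagonals. Together with $R_0$, the triangles form a tree under adjacency, which we root at $R_0$. Put $m_{R_0}=m$.

For $R\ne R_0$, let $\sigma_R=[e_1,e_2]$ be the side shared with its parent $R'$. Let $m_R$ be the reflection of the third vertex of $R$ in the midpoint of $\sigma_R$. Let $\nu_R$ be the signed distance to the line through $\sigma_R$, positive inside $R$. Then $\nu_R(m_R)<0$ and $\nu_R(m_{R'})<0$, while $m_R$ lies strictly on the inner side of the other two sides of $R$.

Take a smooth $\theta:\mathbb R\to[0,1]$ equal to one near $0$ and to zero on $[1,\infty)$. On $W\cap R$ define
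$$
\beta_R(y)=\theta\!\left(\frac{\nu_R(y)}{\kappa|y-e_1|^2|y-e_2|^2}\right),\qquad Y(y)=(1-\beta_R(y))m_R+\beta_R(y)m_{R'}-y.
$$
For small $\kappa>0$, the function $\beta_R$ vanishes near every point of the other two sides except $e_1$ and $e_2$. The definitions on adjacent triangles therefore agree near their common open side. Hence $Y$ is smooth and bounded.

Along a trajectory in $R$, the function $\nu_R$ decreases at a rate bounded away from zero. So the trajectory tends in finite time to a point $p\in\operatorname{bd}R$. Suppose that $p$ lies on one of the other two closed sides. Then $\beta_R=0$ on a final part of the trajectory. This is clear unless $p\in\{e_1,e_2\}$. In that case it follows from the estimate $|y-p|\le\text{const}\cdot\nu_R(y)$, which holds because the speed is bounded. But near $p$ the field $m_R-y$ points away from that side, a contradiction.

Thus the trajectory crosses the open side $\sigma_R$ into $R'$. After finitely many crossings it enters $R_0$, where it converges to $m$. ∎

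**Proof of Theorem 3.2.** First let $n=3$.

(i) We construct a polygon shaped like a pinwheel. Choose distinct unit vectors $a_1,\dots,a_k\in\mathbb R^2$ with pairwise positive inner products. Choose $\varepsilon\in(0,1/2)$ so small that the sets
$$
H_i=\{y\mid|y|\le1+3\varepsilon,\ \langle a_i,y\rangle\le-1\}
$$
are pairwise disjoint.

For each $i$, draw an arc in three parts:

1. a segment from $0$ to $-(1+\varepsilon)a_i$;
2. a counterclockwise half-turn, with radius increasing linearly in the angle, ending at $(1+2\varepsilon)a_i$;
3. a segment from there to $3a_i$.

Replace the half-turns by congruent inscribed broken lines, so fine that the radius still increases strictly. The resulting arcs are rotations of one another, so they meet only at $0$ and form a tree.

Thicken this tree slightly to the interior $W\subset U_3$ of a simple polygon whose $i$th leg ends in a convex vertex at $3a_i$. For a sufficiently thin polygon the following hold.

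- A segment through $-a_i$ in the line $\langle a_i,y\rangle=-1$ cuts $W$ into two parts. The parts $L_i$ leading to the tips $3a_i$ are pairwise disjoint.
- If $y\in W$ and $|y|>1+3\varepsilon$, then $\langle a_i,y\rangle>0$ for all $i$.

Put $\ell_i=\langle a_i,\cdot\rangle-3+2\eta$. Here $\eta>0$ is so small that $\operatorname{cl}W\cap\{\ell_i\ge-\eta\}$ is a small triangle at the tip of $L_i$. Set
$$
C=\mathbb R^3\setminus O_W,\qquad v_i=v_{\ell_i}.
$$
The set $C$ is a finite union of convex polyhedral cones.

*Each description omits at most two of the $v_i$.* The set
$$
W_i=(W\setminus L_i)\cap\{\langle a_i,\cdot\rangle>-1\}
$$
is a pocket for $\ell_i$, and $W\setminus W_i\subset L_i\cup H_i$. A point lies in at most one $L_i$ and at most one $H_i$. Hence any three of these pockets cover $W$. By Lemma 5.2, each cone $K_D(0)$ contains at least one of any three of the $v_i$.

*Each $v_i$ is omitted by some description.* Apply Lemma 5.3 to the triangle at the $i$th tip, choosing $m$ with $\ell_i(m)>\eta$. For $M>0$ define on $O_W$ the bounded smooth field
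$$
w(ty,t)=(Y(y),0)+M\ell_i(y)(y,1).\tag{5.1}
$$
Then
$$
-\langle v_i,w\rangle=\langle a_i,Y(y)\rangle+M\ell_i(y)^2.
$$
Where $|\ell_i(y)|\le\eta$, the first term equals $\ell_i(m)-\ell_i(y)\ge\ell_i(m)-\eta>0$. Elsewhere the second term dominates if $M$ is large. So $\sup\langle v_i,w\rangle<0$ for large $M$.

After a change of time, the trajectories of $w$ satisfy
$$
\dot y=Y(y),\qquad\dot t=M\ell_i(y)t.
$$
Thus $y$ stays in a compact subset of $W$ and tends to $m$, while $t$ stays positive and tends to infinity. Since $w$ is bounded, its trajectories exist in $O_W$ for all positive times. Lemma 5.1 gives $v_i\notin K(0;C)$.

(ii) We place small pinwheels along a circle. For $k\ge3$ put
$$
z_k=(\cos(1/k),\sin(1/k)),\qquad\gamma_k=\inf_{l\ne k}|z_l-z_k|\in(0,1).
$$
Carry out the construction in (i) with $k$ unit vectors $a_i^k$ within $\gamma_k/10$ of $-z_k$. Shrink and translate the polygon to a polygon $W^k\subset z_k+U_{\gamma_k^2/100}$. The corresponding affine functions are
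$$
\ell_i^k(y)=\langle a_i^k,y-z_k\rangle-b_k,\qquad0<b_k\le\gamma_k^2/100.
$$
The polygons $W^k$ are pairwise disjoint. Let $l\ne k$ and $\Delta=|z_l-z_k|$. Since $\langle-z_k,z_l-z_k\rangle=\Delta^2/2$ and $\gamma_k,\gamma_l\le\Delta$, we have
$$
\ell_i^k(y)\ge\Delta^2\Big(\frac12-\frac1{10}-\frac2{100}\Big)\ge\frac{\gamma_k^2}{3}\qquad(y\in W^l).\tag{5.2}
$$

Let $C=\mathbb R^3\setminus\bigcup_kO_{W^k}$. For given $k$ and $i$, use (5.1) with the function $\ell_i^k$, taking $Y$ as before on $W^k$ and $Y=0$ on the other polygons. By (5.2), the field points radially outward over those polygons, and the hypotheses of Lemma 5.1 hold. Thus $v_{\ell_i^k}\notin K(0;C)$.

Lemma 5.2, applied to $W^k$, shows that any description omits at most two of the $k$ vectors $v_{\ell_i^k}$. For any $q$ descriptions, choose $k>2q$. The intersection of their cones then contains one of these vectors and so differs from $K(0;C)$.

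For $n>3$, replace every polygon, and every pocket, by its product with $(-1,1)^{n-3}$. Let the affine functions be independent of the new variables, and give $Y$ zero components in them. Both arguments apply unchanged. ∎
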